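# The communication needed for equilibrium in a two-agent Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two agents own $n/2$ jobs each and share $n$ machines. Each knows only its own costs, which are integers in $[0,W]$ with $W\ge3$. We ask how many bits they must exchange to find the equilibrium assignment of Felici, Mecoli, Mirchandani and Pacifici, when local computation is free. For polynomially bounded $W$, the linear relaxation and its rounding take $O(n\log^3n)$ bits. We show that the equilibrium takes $\Omega(n^2)$ bits, even with randomisation and $W=3$. Its deterministic complexity is $\Theta(n^2\min\{\log W,n\})$ for $\log W\le n^2$. A randomised protocol with $O(n^2\log^2(n\log W))$ bits nearly attains the quadratic bound, and extends to any 0/1 min-max problem with two linear objectives. In contrast, three agents with $O(n)$-bit costs need $\Omega(n^3/\log n)$ bits, even with randomisation, to decide whether their budgets can all be met.

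**Keywords:** competitive assignment; equilibrium; communication complexity; lower bounds.

## 1 Introduction

In the Assignment Problem, jobs are matched to machines at minimum total cost. Felici et al. (2009) study a version in which the jobs belong to two competing agents. Their *Equilibrium Assignment Problem* (EAP) minimises the larger of the agents' normalised losses. They prove that EAP is $\mathcal{NP}$-hard and that its linear relaxation gives the bargaining solution of Kalai and Smorodinsky (1975). They then round the relaxation to obtain bounds for an exact algorithm.

The model is motivated by agents who negotiate without a coordinator, but the algorithm is given both cost matrices. Here we ask how far this requirement can be reduced by any method of negotiation. We count the bits exchanged, in the model of Yao (1979), so our lower bounds need no complexity assumption.

The communication needed for efficient allocation was studied by Nisan and Segal (2006). For a single assignment objective with polynomially bounded costs, Blikstad et al. (2022) show that $O(n\log^2n)$ bits suffice. Vempala et al. (2020) and Braverman et al. (2019) treat distributed linear programming and convex feasibility. The protocols in these three papers rely on convexity, which EAP lacks. The closest work on fairness is that of Plaut and Roughgarden (2020), who separate polynomial from exponential communication for several classes of valuations. In EAP, polynomial communication is automatic, since a cost matrix has $O(n^2\log W)$ bits. We know of no earlier protocol that improves on sending this matrix for costs of $O(n)$ bits, and of no earlier lower bound beyond the near-linear ones for matching.

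We prove the following.

- The relaxation and its rounding need $O(n\log^3 n)$ bits when $W$ is polynomially bounded. Deciding whether the bound of the relaxation is attained needs $\Omega(n^2)$ bits, even with randomisation and $W=3$ (Propositions 2 and 4).
- With costs up to $n$, the same lower bound holds for guaranteeing any positive fraction of the equilibrium gain over the disagreement point (Proposition 5).
- The deterministic complexity of EAP is $\Theta(n^2\min\{\log W,n\})$ for $3\le W\le2^{n^2}$. Thus, up to $W=2^n$, no deterministic protocol beats sending a whole matrix by more than a constant factor (Propositions 4 and 9).
- With randomisation, $O(n^2\log^2(n\log W))$ bits suffice (Proposition 11). For $n$-bit costs this is $O(n^2\log^2n)$, against $\Theta(n^3)$ without randomisation.
- For three agents with $O(n)$-bit costs, deciding whether given budgets can be met needs $\Omega(n^3/\log n)$ bits, even with randomisation (Proposition 13).

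Section 2 fixes the model and treats the relaxation. Section 3 gives the lower bounds for two agents, and Section 4 gives protocols that match them up to constant or logarithmic factors. Section 5 deals with three agents, and Section 6 lists what remains open.

## 2 Problem statement

Agents A and B own $n/2$ jobs each. An assignment $x\in\{0,1\}^{n\times n}$ matches the jobs to $n$ machines, and $c_A(x)$, $c_B(x)$ are the total costs of the two agents' jobs. Let $c_A^*$ and $c_B^*$ be their minima, and put

$$c_{A|B}=\min\{c_A(x):c_B(x)=c_B^*\},\qquad \Delta_A=c_{A|B}-c_A^*.$$

Define $c_{B|A}$ and $\Delta_B$ symmetrically. The pair $(c_{A|B},c_{B|A})$ is the *disagreement point*. If some assignment is optimal for both agents, we call it an equilibrium. Otherwise $\Delta_A,\Delta_B>0$, and an *equilibrium* is an assignment attaining

$$r^*=\min_x\max\{r_A(x),r_B(x)\},\qquad r_A=\frac{c_A-c_A^*}{\Delta_A},\quad r_B=\frac{c_B-c_B^*}{\Delta_B}.$$

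The same minimum over fractional assignments is denoted by $r^{LP}$.

Each agent knows $n$, $W$ and the costs of its own jobs, which lie in $\{0,\dots,W\}$. At the end of a protocol both agents must know the same equilibrium. A randomised protocol may use shared random bits and may fail with probability at most $1/10$ on each instance. We write $D(n,W)$ and $R(n,W)$ for the least worst-case number of bits in a deterministic and in a randomised protocol. The string of exchanged bits is the *transcript*. Logarithms are to base 2, and $n$ is assumed to be sufficiently large.

The normalising constants depend on both matrices, so we deal with them first.

**Observation 1:** With $O(n^2)$ bits, A can learn $\Delta_A$ and B can learn $\Delta_B$. If these vanish, an equilibrium is found within the same bound.

**Proof:** Agent B fixes an optimal dual solution of its own assignment problem. It sends the tight job–machine pairs and the machines whose dual value is non-zero. By complementary slackness, this describes all assignments optimal for B. Agent A finds its best one, and announces it if it costs $c_A^*$. The roles are then exchanged. □

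Blikstad et al. (2022, Theorem 1.2) show that, when the edges of a bipartite graph are divided between two players and have polynomially bounded integer costs, an optimal perfect matching can be found deterministically with $O(n\log^2n)$ bits. This has the following consequence.

**Proposition 2:** *If $W\le n^{O(1)}$, then $O(n\log^3n)$ bits suffice to find deterministically an optimal solution of the relaxation on an edge of the assignment polytope, together with the end points of that edge.*

**Proof:** Two matching computations with lexicographic objectives give the extreme solutions and the constants in $r_A,r_B$. The agents then bisect on $\lambda\in[0,1]$, minimising $\lambda r_A+(1-\lambda)r_B$. They keep a minimiser with $r_A\ge r_B$ at the left end of the interval and one with $r_A\le r_B$ at the right end. The breakpoints of the optimal value have polynomially bounded denominators. After $O(\log n)$ steps, the two minimisers are therefore optimal for a common $\lambda$.

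The agents reveal the costs of the pairs used in these two assignments. Switching the cycles of their symmetric difference one at a time gives a sequence of minimisers for $\lambda$. The segment between some two consecutive ones contains a point with $r_A=r_B$. This point is optimal, because $\max\{r_A,r_B\}\ge\lambda r_A+(1-\lambda)r_B$ everywhere. □

The two end points are the rounded solutions of Felici et al. (2009).

## 3 Lower bounds for two agents

We use the theorem of Kalyanasundaram and Schnitger (1992): deciding whether two privately held subsets of an $N$-element set intersect requires $\Omega(N)$ bits, even with randomisation.

### 3.1 Exact equilibrium

Fix $k\ge3$ and $K=2^m$ with $m\ge0$. Agents A and B hold matrices $X$ and $Y$ in $\{0,\dots,K\}^{k\times k}$. With indices modulo $k$, we require

$$X_{ii}=Y_{i,i+1}=0,\qquad Y_{ii}=X_{i,i+1}=K.$$

The other $k^2-2k$ positions are free.

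The instance has machines $p_1,\dots,p_k,q_1,\dots,q_k$. Job $a_i$ of A costs $0$ on $p_i$ and $K+X_{ij}$ on $q_j$. Job $b_j$ of B costs $K$ on $q_j$ and $Y_{ij}$ on $p_i$.

A *cell of type $(s,t)$* consists of two further machines and one job of each agent. Both jobs cost $0$ on the first machine. On the second, the job of A costs $s$ and that of B costs $t$. We add

- one *binary* cell of type $(2^e,2^e)$ for each $e=0,\dots,m-1$
- $k-2$ cells of type $(K+1,2K+1)$ and $k-2$ cells of type $(K+1,1)$
- any number of cells of type $(0,0)$, as padding.

All unspecified costs equal $2K+1$. Put $Q=kK+k-3$ and $\Delta=kK+K-1+(k-2)(2K+2)$.

**Proposition 3:** *In this instance, $r^*\le Q/\Delta$ if and only if $X_{ij}+Y_{ij}<K$ for some $i,j$. If $K=1$, then $r^{LP}=Q/\Delta$.*

**Proof:** Each agent can reach cost $0$. To do so it must take all the $p_i$ and the first machine of every non-padding cell. The jobs of the other agent can then all take a cheapest remaining machine, at total cost $\Delta$. Hence $r_A=c_A/\Delta$ and $r_B=c_B/\Delta$.

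The sum over machines of the least cost on that machine is

$$kK+(K-1)+(k-2)(K+2)=2Q-(K-1).\tag{1}$$

Suppose $c_A(x),c_B(x)\le Q$. By (1), no pair used by $x$ exceeds the least cost on its machine by $K$ or more. So no unspecified pair is used, A pays in the cells of type $(K+1,2K+1)$, and B pays in those of type $(K+1,1)$. If $h$ jobs of A are on $q$-machines, then

$$c_A(x)\ge Q-2K+1+hK,\qquad c_B(x)\ge Q+1-hK.$$

This forces $h=1$. Thus, for some $i,j$, job $a_i$ is on $q_j$ and job $b_j$ is on $p_i$.

Let $t$ be the amount A pays in the binary cells. It can be any integer from $0$ to $K-1$, and B pays $K-1-t$ there. An assignment of this form has

$$c_A=Q+X_{ij}+t-(K-1),\qquad c_B=Q+Y_{ij}-t.$$

Both are at most $Q$ for some $t$ exactly when $X_{ij}+Y_{ij}<K$.

For $K=1$, equation (1) gives $r^{LP}\ge Q/\Delta$. There is an assignment with $h=0$ and costs $(Q-1,Q+1)$. The prescribed zero entries give one with $h=k$ and costs $(Q-1+k,Q+1-k)$. Mixing them with weights $1-1/k$ and $1/k$ gives $(Q,Q)$. □

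**Proposition 4:** *For $W\ge3$,*

$$R(n,W)=\Omega(n^2),\qquad D(n,W)=\Omega(n^2\min\{\log W,n\}).$$

*The first bound also holds for deciding whether $r^*=r^{LP}$.*

**Proof:** Take $k=\lfloor n/8\rfloor$ and $m\le k$, and pad the instance to $n$ jobs. Given an equilibrium, the agents can decide with two more bits whether $r^*\le Q/\Delta$.

For $m=0$, this holds exactly when $X$ and $Y$ have a common zero in a free position, and exactly when $r^*=r^{LP}$. The randomised bounds follow from set disjointness.

For the deterministic bound, take the largest $m\le k$ with $2K+1\le W$. All pairs $(X,Y)$ with $Y_{ij}=K-X_{ij}$ give a negative answer. If $(X,Y)$ and $(X',Y')$ are two different such pairs, then $(X,Y')$ or $(X',Y)$ gives a positive answer. If the two pairs had the same transcript, the mixed pairs would have it too. Hence there are at least $(K+1)^{k^2-2k}$ transcripts. □

### 3.2 Improving on the disagreement point

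The *gain* of an assignment is $1-\max\{r_A,r_B\}$. It is positive when both agents do strictly better than at the disagreement point.

**Proposition 5:** *With costs in $\{0,\dots,n\}$, deciding whether $r^*<1$ requires $\Omega(n^2)$ bits, even with randomisation. Hence so does guaranteeing any positive fraction of the optimal gain.*

**Proof:** Let $k=\lfloor n/4\rfloor$, and let the agents hold sets $X,Y\subseteq\mathbb Z_k\times\mathbb Z_k$. Take machines $p_i,h_i,q_i$ for $i\in\mathbb Z_k$, and the following jobs.

- Job $a_i$ of A costs $0$ on $p_i$, $1$ on $h_{i+1}$, and $k-1$ on each $q_j$ with $(i,j)\in X$.
- Job $b_i$ of B costs $0$ on $p_i$ and $1$ on $h_i$.
- Job $b'_j$ of B costs $0$ on $q_j$ and on each $h_i$ with $(i,j)\in Y$.

Pad each agent to $n/2$ jobs, giving each new job its own machine at cost $0$. All other costs equal $k$. Either agent reaches cost $0$ only by taking all the $p_i$, and $\Delta_A=\Delta_B=k$.

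Suppose both agents pay less than $k$. Then no unspecified pair is used, and some $b_i$ is on $p_i$. If no job of A is on a $q$-machine, then $a_i$ is on $h_{i+1}$, so $b_{i+1}$ is on $p_{i+1}$. Continuing round the cycle gives $c_A=k$, a contradiction.

Thus some $a_i$ is on some $q_j$ with $(i,j)\in X$. For $i'\ne i$, job $a_{i'}$ must be on $p_{i'}$, and so $b_{i'}$ is on $h_{i'}$. Job $b'_j$ is then on $h_i$, which gives $(i,j)\in Y$. Conversely, any $(i,j)\in X\cap Y$ gives such an assignment, with both costs equal to $k-1$. □

## 4 Protocols for two agents

### 4.1 Three counting bounds

The first bound is the standard count of cells in a hyperplane arrangement.

**Observation 6:** The points of $\mathbb R^D$ have at most $(h+1)^D$ patterns of membership in $h$ given half-spaces.

For $u\in\{0,1\}^d$, write $\hat u=(u,1)$. Given $X\subseteq\{0,1\}^d$ and $a\in\mathbb R^d$, scan $X$ in increasing order of $a\cdot u$, breaking ties lexicographically. Keep $u$ if $\hat u$ is linearly independent of the vectors of the points already kept. We call the result $G$ the *greedy basis of $X$ for $a$*. For every $\theta$,

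$$\operatorname{span}\{\hat u:u\in X,\ a\cdot u\le\theta\}=\operatorname{span}\{\hat u:u\in G,\ a\cdot u\le\theta\}.\tag{2}$$

The next proof identifies an object by a sum of 0/1 vectors, as Chow (1961) did for threshold functions.

**Proposition 7:** *Fix $X_1,\dots,X_s\subseteq\{0,1\}^d$. As $a$ ranges over $\mathbb R^d$, the tuple of their greedy bases takes at most $(s(d+1)+1)^d$ values.*

**Proof:** Perturb $a$ so that all points have distinct weights and the scanning order is unchanged. Each greedy basis is then the unique basis of minimum weight. Let $v$ be the sum of the points in all $s$ bases, with multiplicity. Any tuple of bases with the same sum has the same total weight $a\cdot v$, so it is the same tuple. Finally, $v\in\{0,\dots,s(d+1)\}^d$. □

**Proposition 8:** *Fix $G_1,\dots,G_s\subseteq\{0,1\}^D$, positive numbers $\sigma_1,\dots,\sigma_s$, and $0<\delta\le1/2$. Let $P_i$ be the orthogonal projection onto the span of $G_i$. Let $w$ range over the vectors with $|w\cdot z|\le2\sigma_i$ for all $i$ and all $z\in G_i$. Then the tuple of coordinatewise roundings*

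$$\big(\lfloor P_iw/(\delta\sigma_i)\rfloor\big)_{i=1}^s$$

*takes at most $(sD/\delta)^{O(D)}$ values.*

**Proof:** Assume $\sigma_1\le\dots\le\sigma_s$. Scan $G_1,G_2,\dots$ in this order, keeping each vector that is independent of those already kept. Call the kept vectors $z_1,\dots,z_k$, and put $\tau_j=\sigma_i$ if $z_j$ was taken from $G_i$. Let $g_1,\dots,g_k$ be their Gram–Schmidt orthonormalisation, and let $h_j=z_j\cdot g_j$. Then $0<h_j\le D$. Also $\prod_jh_j\ge1$, because its square is the Gram determinant, a positive integer.

Put $\theta_j=w\cdot g_j/\tau_j$. By hypothesis,

$$\Big|h_j\theta_j+\sum_{i<j}(z_j\cdot g_i)\frac{\tau_i}{\tau_j}\theta_i\Big|\le2.$$

Once $\lfloor\theta_1\rfloor,\dots,\lfloor\theta_{j-1}\rfloor$ are fixed, the sum lies in an interval of length at most $\sum_i|z_j\cdot g_i|\le D$. So $\lfloor\theta_j\rfloor$ has at most $(D+4)/h_j+2\le(3D+4)/h_j$ values. Multiplying over $j$, we see that $\theta$ lies in one of at most $(3D+4)^D$ unit cubes.

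The set $G_i$ lies in the span of the $g_j$ with $\tau_j\le\sigma_i$. Therefore

$$\frac{P_iw}{\delta\sigma_i}=\frac1\delta\sum_{j:\tau_j\le\sigma_i}\frac{\tau_j}{\sigma_i}\,\theta_j\,P_ig_j.$$

On a unit cube, each coordinate of this vector is a linear function of $\theta$ that varies by at most $D/\delta$. All the roundings are thus determined there by at most $sD(D/\delta+1)$ half-spaces. Observation 6 completes the proof. □

### 4.2 A deterministic protocol

**Proposition 9:** *$D(n,W)=O(n^3+n\log W)$. Consequently $D(n,W)=\Theta(n^2\min\{\log W,n\})$ for $3\le W\le2^{n^2}$.*

**Proof:** For a set $S$ of $n/2$ machines, let $X_S$ consist of the assignments that give $S$ to A. Let $c_A(S)$ and $c_B(S)$ be the minima of the two costs on $X_S$. They can be attained simultaneously.

The first point of the greedy basis of $X_S$ for $c_A$ attains $c_A(S)$. By Proposition 7, with $d=n^2$ and $s\le2^n$, the tuple of these points has $2^{O(n^3)}$ possible values. Given the tuple, the ordering of the sets by $c_A(S)$, including ties, is determined by at most $4^n$ half-spaces. By Observation 6, there are $2^{O(n^3)}$ orderings in all.

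After applying Observation 1, A sends the index of its ordering. Agent B can now list the Pareto-optimal sets, one for each cost pair, with $r_A$ increasing and $r_B$ decreasing. An equilibrium lies next to the sign change of $r_A-r_B$. Bisection finds it in $O(n)$ steps of $O(n+\log W)$ bits.

The second statement follows from this bound, the bound $O(n^2\log W)$ for sending a matrix, and Proposition 4. □

### 4.3 A randomised protocol

We shall first build a long protocol in which each agent, knowing its own input, faces few possible transcripts. Such a protocol can be shortened by guessing the transcript and correcting the first error. This technique is due to Barak et al. (2013); see also Brody et al. (2016). We prove the form that we need.

We use the following result of Feige et al. (1994). With shared random bits, two players can find the first difference between two $C$-bit strings, or find that there is none, with $O(\log(C/\varepsilon))$ bits and error probability $\varepsilon$.

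**Proposition 10:** *Let a deterministic protocol use at most $C$ bits, and let $H\ge1$ be an integer. Let $\mathcal G$ be a set of input pairs that produces at most $2^H$ transcripts whenever the input of either agent is fixed. Then a randomised protocol with $O(H\log(2CH))$ bits recovers the transcript with probability at least $0.99$ on each pair in $\mathcal G$.*

**Proof:** Each agent lists the transcripts that its input can produce within $\mathcal G$. The agents keep a confirmed prefix, initially empty. In each round, each agent extends this prefix to a full transcript. It computes its own bits from the protocol. It predicts each bit of the other agent by majority among the listed transcripts that extend the string built so far.

The agents find the first difference between their strings. All earlier bits are correct, by induction, since each was computed by its sender. If there is no difference, they are done. Otherwise the sender of the disputed bit is right, and the prefix is confirmed up to and including that bit. For the other agent, the number of listed transcripts extending the confirmed prefix falls by at least half.

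The true transcript is in both lists, so $2H+1$ rounds suffice. Stop after that many rounds, and take $\varepsilon=1/(100(2H+1))$. □

**Proposition 11:** *Let $d,\ell\ge2$, and let a non-empty set $U\subseteq\{0,1\}^d$ be known to both agents. Suppose that A and B privately hold*

$$\varphi_A(u)=\frac{a\cdot u-a_0}{\Delta_A},\qquad\varphi_B(u)=\frac{b\cdot u-b_0}{\Delta_B},$$

*where all coefficients are integers of absolute value at most $2^\ell$ and $\Delta_A,\Delta_B>0$. A randomised protocol finds a minimiser of $\max\{\varphi_A,\varphi_B\}$ on $U$ with $O(d\log^2(d\ell))$ bits. In particular, for $W\ge3$,*

$$R(n,W)=O(n^2\log^2(n\log W)).$$

**Proof:** The last statement follows from the first and Observation 1, with $d=n^2$ and $\ell=\lceil\log(nW)\rceil$.

Put $L=4d$ and $N=100L(d+1)$. For each $\rho\in\{0,\dots,N-1\}$ we define a correct deterministic protocol, and then count its transcripts.

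*Step 1: reduction to tests.* Let $\alpha_1<\alpha_2<\cdots$ and $\beta_1<\beta_2<\cdots$ be the values of $\varphi_A$ and $\varphi_B$ on $U$. The agents announce the lengths of these lists. *Test $(i,j)$*, described in Step 2, decides whether some $u\in U$ has $\varphi_A(u)\le\alpha_i$ and $\varphi_B(u)\le\beta_j$. If so, B learns such a point.

To compare a value $\alpha$ with a value $\beta$, the agents write $\lfloor4^\ell\alpha\rfloor$ and $\lfloor4^\ell\beta\rfloor$ in binary, with a fixed offset and length. They exchange digits, most significant first, until the first difference. This is exact, since distinct values differ by at least $4^{-\ell}$.

Let $\varphi^*$ be the optimal value. Let $i^*$ and $j^*$ be the last indices with $\alpha_{i^*}\le\varphi^*$ and $\beta_{j^*}\le\varphi^*$. The agents keep an interval of indices containing $i^*$ and one containing $j^*$. While both have at least two elements, they split each into halves and run test $(i,j)$, where $i$ and $j$ end the lower halves.

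- If the test is positive, then $\varphi^*\le\max\{\alpha_i,\beta_j\}$. They compare these values, and the interval of the larger one is replaced by its lower half.
- If it is negative, then $\varphi^*\ge\min\{\alpha_{i+1},\beta_{j+1}\}$. They compare these values, and the interval of the smaller one is replaced by its upper half.

Ties are resolved by a fixed rule. After at most $2d$ tests one index, say $i^*$, is known. Bisection then finds the least $j$ for which test $(i^*,j)$ is positive. Since $j\le j^*$, the point supplied by this test is optimal, and B announces it. There are at most $L$ tests in all.

*Step 2: one test.* Agent B knows $V=\{u\in U:\varphi_B(u)\le\beta_j\}$. Agent A knows

$$f(u)=\Delta_A(\varphi_A(u)-\alpha_i)-\tfrac12=w\cdot\hat u,$$

where $w=(a,\gamma)$ for a constant $\gamma$. The test is positive exactly when $f<0$ somewhere on $V$. On $U$ we have $1/2\le|f|\le2^T$, with $T=\ell+\lceil\log d\rceil+1$. Put

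$$\eta=\frac1{2N},\qquad\delta=\frac{\eta}{4(d+1)},\qquad\sigma_t=\Big(1+\frac\rho N\Big)2^{T-t}.$$

At stage $t=0,1,\dots$, Agent B holds a set $V_t$, starting with $V_0=V$, such that

$$\{u\in V:f(u)\le\sigma_t\}\subseteq V_t\subseteq\{u\in V:|f(u)|\le(1+\eta)\sigma_t\}.\tag{3}$$

If $V_t$ is empty, B declares the test negative. Otherwise we call the stage *full*. Agent B sends the subspace $E_t=\operatorname{span}\{\hat u:u\in V_t\}$, encoded by its lexicographically first basis of 0/1 vectors. Agent A replies with $\lfloor Pw/(\delta\sigma_t)\rfloor$, where $P$ is the orthogonal projection onto $E_t$.

For $u\in V_t$ we have $f(u)=Pw\cdot\hat u$. So B obtains an estimate $\tilde f(u)$ with error at most

$$\varepsilon_t=(d+1)\delta\sigma_t=\eta\sigma_{t+1}/2.$$

If $\tilde f(u)<-\varepsilon_t$ for some $u\in V_t$, then $f(u)<0$, and B declares the test positive. Otherwise B continues with

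$$V_{t+1}=\{u\in V_t:\tilde f(u)\le\sigma_{t+1}+\varepsilon_t\}.$$

This set contains every point of $V$ with $f\le\sigma_{t+1}$, and on it $-2\varepsilon_t\le f\le\sigma_{t+1}+2\varepsilon_t$. Hence (3) is preserved. Since $|f|\ge1/2$, the test ends by stage $T+3$.

The whole protocol is correct for every $\rho$ and uses $(d\ell)^{O(1)}$ bits. The sequence of tests does not depend on $\rho$.

*Step 3: good values of $\rho$.* In each test, the space $\operatorname{span}\{\hat u:u\in V,\ f(u)\le\theta\}$ grows at no more than $d+1$ values of $\theta$. Call $\rho$ *good* for the input if none of these values, in any test, lies in an interval $(\sigma_t,(1+\eta)\sigma_t]$.

These intervals are disjoint for distinct pairs $(\rho,t)$. A uniformly random $\rho$ is therefore good with probability at least $1-L(d+1)/N=0.99$. For good $\rho$, inclusion (3) gives

$$E_t=\operatorname{span}\{\hat u:u\in V,\ f(u)\le\sigma_t\}.\tag{4}$$

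Thus $E_t$ does not depend on the earlier estimates.

*Step 4: counting transcripts.* Fix $\rho$, and consider only input pairs for which it is good. The *outline* of a transcript records

- the lengths of the two lists and the final point
- the answer and the last stage of each test
- the position of the first difference, if any, in each comparison.

There are $(d\ell)^{O(d)}$ outlines. An outline and the input of either agent determine all bits of the comparisons, the indices of all tests, and the set of full stages. It remains to count the messages sent in full stages.

Fix an outline and the input of A. This fixes the sets $\{u\in U:f(u)\le\sigma_t\}$ for all tests and stages. By Proposition 7, the tuple of their greedy bases for $b$ has $(d\ell)^{O(d)}$ values. In the $l$-th test, $V$ has the form $\{u\in U:b\cdot u\le\theta_l\}$. By (2) and (4), the subspaces $E_t$ are determined by which basis points satisfy these inequalities. These are $(d\ell)^{O(1)}$ half-space conditions on $(b,\theta_1,\dots,\theta_L)$, so Observation 6 gives $(d\ell)^{O(d)}$ possibilities. The subspaces and the input of A determine the replies of A.

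Now fix an outline and the input of B. This fixes the set $V$ of every test. The tuple of their greedy bases for $a$ has $(d\ell)^{O(d)}$ values. Write $f(u)=a\cdot u+\gamma_l$ in the $l$-th test, and put $\bar w=(a,\gamma_1,\dots,\gamma_L)\in\mathbb R^{d+L}$. Let $e_l$ be the $l$-th unit vector of $\mathbb R^L$. For each full stage $t$ of test $l$, define

$$G_{l,t}=\{(u,e_l):u\text{ is in the greedy basis for test }l,\ \ a\cdot u+\gamma_l\le\sigma_t\}.$$

By Observation 6, the tuple of these sets has $(d\ell)^{O(d)}$ values. Fix one of them.

Identify $\hat u$ with $(u,e_l)$ in test $l$. By (2) and (4), $G_{l,t}$ spans the subspace sent by B. By (3), $|\bar w\cdot z|\le2\sigma_t$ for all $z\in G_{l,t}$. The reply of A is the rounded projection of $\bar w/(\delta\sigma_t)$ onto this subspace. Proposition 8, with $D=d+L$, now bounds the number of tuples of replies by $(d\ell)^{O(d)}$.

In both cases there are at most $2^H$ transcripts, with $H=O(d\log(d\ell))$. The agents draw $\rho$ from their shared random bits and apply Proposition 10 to the inputs for which $\rho$ is good. They use $O(d\log^2(d\ell))$ bits and fail with probability at most $0.02$. □

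The set $U$ is arbitrary. For example, two agents with additive $\ell$-bit values for $d$ indivisible goods can find an exact max-min allocation with $O(d\log^2(d\ell))$ bits of randomised communication.

## 5 Three agents

Suppose that each agent also has a private budget, and ask whether some assignment meets all budgets. For two agents, Proposition 11 answers this with $O(n^2\log^2(n\log W))$ bits: take each objective to be cost minus budget. We now consider three agents with $n/3$ jobs each, where every message is heard by all.

We need a version of disjointness with side information. Write $[k]=\{1,\dots,k\}$. One player holds vectors $X^{s,j}\in\{0,1\}^k$, for $s\in[k]$ and $j\in[g]$. The other holds vectors $Y^{s,j}\in\{0,1\}^k$, and is also told

$$Z=\big(Y^{s,i}\cdot X^{s,j}\big)_{s\in[k],\ i<j}.$$

They must decide whether $Y^{s,j}\cdot X^{s,j}>0$ for some $s,j$.

**Proposition 12:** *For a suitable $g=\Theta(k/\log k)$, this problem requires $\Omega(k^3/\log k)$ bits, even with randomisation.*

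**Proof:** We adapt the direct-sum method of Bar-Yossef et al. (2004), and use their bound for a single AND. Let $\Pi(\cdot,\cdot)$ be the transcript of a private-coin protocol that computes the AND of two bits with error at most $1/10$. If $\xi$ is a uniform bit, then

$$I(\xi;\Pi(\xi,0))+I(\xi;\Pi(0,\xi))\ge c,\tag{5}$$

where $I$ is mutual information and $c>0$ is an absolute constant.

Take a protocol for our problem with $C$ bits and shared random string $\rho$. Concatenate each player's vectors in lexicographic order of $(s,j)$, obtaining strings $X$ and $Y$ of length $k^2g$. Let the pairs $(X_\nu,Y_\nu)$ be independent and uniform on $\{(0,0),(0,1),(1,0)\}$. Let $M$ consist of $Z$ and the transcript.

Each position $\nu$ gives a protocol for AND. The players put their input bits at position $\nu$. They sample $\rho$, $Y_{<\nu}$ and $X_{>\nu}$ openly, as part of the transcript. The first player privately samples $X_{<\nu}$ given $Y_{<\nu}$. The second privately samples $Y_{>\nu}$ given $X_{>\nu}$.

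Every entry $Y^{s,i}\cdot X^{s,j}$ of $Z$ is now known to one player. Indeed, since $i<j$, either the block $(s,i)$ lies wholly before $\nu$, or the block $(s,j)$ lies wholly after $\nu$. The players announce $Z$ and run the given protocol. Its correct answer is the AND of their bits.

The open samples are independent of the input bits, so (5) gives

$$I(X_\nu;M\mid Y_{\le\nu},X_{>\nu},\rho)+I(Y_\nu;M\mid X_{\ge\nu},Y_{<\nu},\rho)\ge2c/3.$$

Since different positions are independent, the first term is at most $I(X_\nu;M\mid Y,X_{>\nu},\rho)$ and the second is at most $I(Y_\nu;M\mid X,Y_{<\nu},\rho)$. Summing over $\nu$ by the chain rule,

$$\tfrac23ck^2g\le I(X;M\mid Y,\rho)+I(Y;M\mid X,\rho)\le2\big(C+kg^2\log(k+1)\big).$$

For $g=\lfloor ck/(6\log(k+1))\rfloor$, this yields $C\ge ck^2g/6$. □

**Proposition 13:** *For three agents whose costs and budgets are non-negative integers of $O(n)$ bits, deciding whether all budgets can be met requires $\Omega(n^3/\log n)$ bits, even with randomisation.*

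**Proof:** We reduce from Proposition 12. The first player simulates Agents A and B, and the second simulates Agent C. The second player can compute

$$\omega^s=\sum_{i=1}^g(k+1)^{g-i}\,Y^{s,i},\qquad\theta(s,j)=(k+1)^{g-j}+\sum_{i<j}(k+1)^{g-i}\,Y^{s,i}\cdot X^{s,j}.$$

The numbers $Y^{s,i}\cdot X^{s,j}$, for $i\in[g]$, are the digits of $\omega^s\cdot X^{s,j}$ in base $k+1$. Hence

$$\omega^s\cdot X^{s,j}\ge\theta(s,j)\iff Y^{s,j}\cdot X^{s,j}>0.\tag{6}$$

A *switch* consists of three machines. Each agent has one of them as its *off* machine. Its *on* machine is the off machine of the next agent in the cyclic order A, B, C. Jobs are allowed only on their owner's on and off machines.

For the moment we permit negative costs and forbidden pairs, set all budgets to $0$, and require each agent to receive one machine of every switch. Each switch is then on for all agents or off for all agents. We use $k$ *row* switches, $g$ *column* switches, and $4k$ *tape* switches indexed by $(y,z)\in[2k]\times\{0,1\}$.

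*Choosing $s$ and $j$.* Each agent has its own table $F$, specified below, and the following $k+g$ jobs.

- For each $s\in[k]$, one job may use the off machine of row $s$ at cost $0$, or the on machine of any column $j$ at cost $F(s,j)$.
- One job may use the on machine of any row, at cost $0$.
- Each of $g-1$ jobs may use the off machine of any column, at cost $0$.

Exactly one row $s$ and one column $j$ are on. Every pair $(s,j)$ is possible, and each agent pays its own $F(s,j)$.

*Agents A and B.* Number the tape switches $e=0,\dots,4k-1$. Agent A has one job for each, which costs $0$ on its off machine and $2^e$ on its on machine. Let $\tau(s,j)$ be the sum of $2^e$ over the switches

$$(s+m,\ X^{s,j}_m),\qquad m\in[k],\tag{7}$$

and put $F_A=-\tau$. Agent B has the same jobs with all costs negated. Both budgets are met exactly when the tape switches that are on are those in (7).

*Agent C.* This agent has $3k$ jobs that may use any off machine of the tape at cost $0$. For each $m\in[k]$, it also has a job that may use the on machine of any tape switch $(y,z)$, at cost

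$$\Gamma(y-m)^2-z\,\omega^{y-m}_m.$$

Here $\Gamma=(k+1)^{g+1}$, and $\omega^s=0$ for $s\notin[k]$. Put $F_C(s,j)=\theta(s,j)-\Gamma ks^2$.

In any matching of these $k$ jobs to the switches (7), the differences $y-m$ sum to $ks$. If they all equal $s$, then C pays $\theta(s,j)-\omega^s\cdot X^{s,j}$ in total. Otherwise their squares sum to at least $ks^2+1$. In that case C pays a positive amount, because every entry of every $\omega^s$ is less than $\Gamma/k$. By (6), all budgets can be met exactly when the answer in Proposition 12 is positive.

*Removing the provisional rules.* Number all $N=5k+g$ switches $e=0,\dots,N-1$. Let $\Lambda$ be the least integer exceeding $N$ times the largest absolute cost so far. Add a surcharge $\Lambda4^e$ to each allowed pair on switch $e$, and set each budget to $\Lambda\sum_e4^e$. Give forbidden pairs the cost $\Lambda4^N$. All costs are now positive, and a forbidden pair alone exceeds the budget.

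An agent's total surcharge is a multiple of $\Lambda$, and the rest of its cost is less than $\Lambda$ in absolute value. So an agent that meets its budget has surcharge at most $\Lambda\sum_e4^e$. The three surcharges sum to three times this amount, so each equals it. By uniqueness of expansions in base 4, each agent receives one machine of every switch. The new budgets then reduce to the old ones.

The instance has $O(k)$ machines, and its costs have $O(k+g\log k)=O(k)$ bits. Other values of $n$ divisible by 3 are reached by adding jobs with their own machines of cost $0$. □

This bound is tight up to the logarithm. As in Proposition 9, each agent can announce with $O(n^3)$ bits its ordering of the machine sets and the position of its budget in that ordering.

## 6 Conclusions and future works

For polynomially bounded costs, the relaxation and rounding of Felici et al. (2009) can be carried out with near-linear communication. No method can complete them to an exact algorithm with $o(n^2)$ bits. For costs of $n$ bits, the equilibrium takes cubic communication deterministically and nearly quadratic communication with randomisation. For the budget problem with $O(n)$-bit costs, a third agent brings the randomised complexity back to nearly cubic.

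Two questions remain. The first is to close the logarithmic gaps in the randomised bounds. The second concerns approximating $r^*$ itself, rather than the gain. Minimising $r_A+r_B$ gives a factor of 2, with near-linear communication for polynomially bounded costs. We do not know how many bits a fixed factor below 2 requires.
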